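# LOCALLY GENERIC CHATTERING IN ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH CONTROL AND POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking problem for the Poisson equation is considered with box constraints on the control and an upper bound on the state in the whole domain. It is shown that Lagrange multipliers with infinitely many Dirac masses, located at isolated points of the active set, are not exceptional. Let the bounds be constants satisfying Slater's condition, with the lower control bound positive and the upper one sufficiently large. In every bounded Lipschitz domain of the plane, such multipliers then occur for a nonempty open set of desired states, which contains polynomials. In dimension three, they occur for a residual subset of a nonempty open set. These results follow from a local structure theorem for perturbations of a smooth contact hypersurface on which the control touches its lower bound in a nondegenerate way.

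**Mathematics Subject Classification.** 49K20, 49N60, 35R35.

**Keywords and phrases.** Optimal control, pointwise state constraints, Lagrange multipliers, chattering, generic regularity.

## 1. Introduction

Much of the analysis of state-constrained elliptic control problems depends on the shape of the active set. Bergounioux and Kunisch [3] described the Lagrange multiplier under regularity assumptions on this set. Casas [6] and Casas and Tröltzsch [8] proved that the optimal control of a problem with control and state bounds is Lipschitz if the active set is finite.

The paper [8] also contains a counterexample, with the multiplier $\sum_k k^{-2}\delta_{(1/k,0)}$. There the state constraint is imposed only on a countable set, and the source term is discontinuous and fitted to the solution. This leaves open whether infinitely many atoms can appear for regular data and, if so, whether they disappear after a small perturbation.

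Several results suggest that they should be negligible. Without control bounds, the multiplier belongs to $H^{-1}(\Omega)$ for regular data and has no atoms; see Casas, Mateos and Vexler [7]. In the classical obstacle problem, generic free boundaries are smooth, as conjectured by Schaeffer [18] and proved in the plane by Monneau [16] and up to dimension four by Figalli, Ros-Oton and Serra [10]. On the other hand, switching or contact times can accumulate in the control of ordinary differential equations. This *chattering* was found by Fuller [12] and, for state constraints of third order, by Robbins [17]. Kupka [15] showed that Fuller's phenomenon can be stable. For a parabolic example with infinitely many switching points, we refer to Christof [9].

We prove that chattering occurs robustly in the standard linear-quadratic elliptic problem, with constraints $\alpha\le u\le\beta$ and $y\le b$ in all of $\bar\Omega$. Let $\alpha>0$ and $b$ be constants satisfying Slater's condition, and let $\beta$ be large. In every bounded Lipschitz domain of the plane, there is a nonempty *open* set of desired states for which the multiplier has infinitely many atoms at isolated active points (Theorem 6.1). Thus the desired states whose active set has finitely many components are not even dense. In dimension three, the same behaviour holds on a residual subset of an open set. To our knowledge, no result of this kind was known for elliptic control problems.

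The cause is a general local mechanism. Consider a solution that touches $b$ along a smooth hypersurface, and suppose that the control reaches $\alpha$ there, nondegenerately, at a point where $\alpha+\Delta b>0$. For all nearby data, the control remains Lipschitz near that point. Moreover, contact can be lost only where the control bound is strongly active, and the multiplier has a positive surface density on the rest of the perturbed hypersurface (Theorem 4.1). If $b$ is analytic, the contact generically breaks into isolated points in the strongly active part. Finitely many atoms cannot produce a positive density at the boundary of that part, so there are infinitely many (Theorem 5.1).

The main difficulty is the density statement. We use improvement of flatness, a method applied by Aleksanyan [1] to the biharmonic obstacle problem near a different profile. Two obstacles are specific to our setting. First, the energy gives no control of the adjoint state where the control bound is active. Second, the opening of that region is invariant under scaling, and the errors it produces are not summable a priori. We compute the second order term of its evolution and find that its sign makes the opening decrease at small scales. The idea of following such a logarithmic drift by an explicit resonant solution is known from Andersson, Shahgholian and Weiss [2].

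## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with Lipschitz boundary $\Gamma$. For $u\in L^2(\Omega)$, let $y_u\in H^1_0(\Omega)\cap C(\bar\Omega)$ solve $-\Delta y=u$. We study

$$
\mathrm{(P)}\quad\begin{cases}\displaystyle\min J(u)=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac N2\int_\Omega u^2\,dx\\[1mm] \alpha\le u(x)\le\beta\quad\text{for a.e. }x\in\Omega,\\ y_u(x)\le b(x)\quad\forall x\in\bar\Omega.\end{cases}
$$

**(A1)** The real numbers $N>0$, $\beta$ and $p>n$ are fixed. The *data* $\omega=(\alpha,b,y_d)$ vary in the open subset of $\mathbb R\times C^4(\bar\Omega)\times L^p(\Omega)$ defined by $\alpha<\beta$ and $y_\alpha<b$ in $\bar\Omega$.

By the maximum principle, the last inequality is Slater's condition. The spaces $C^4(\bar\Omega)$ and $C^\infty(\bar\Omega)$ consist of restrictions of functions on $\mathbb R^n$.

Problem (P) has a unique solution $\bar u$, with state $\bar y$ and active set $K_0=\{\bar y=b\}\subset\Omega$. Among feasible controls, it is characterized by the existence of a measure $\bar\mu\ge0$ supported in $K_0$ and of $\bar\varphi\in W^{1,s}_0(\Omega)$, $s<n/(n-1)$, such that

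$$
-\Delta\bar\varphi=\bar y-y_d+\bar\mu,\qquad \bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/N).\tag{2.1}
$$

The equation is understood by transposition; see [5] and [8], Theorem 3.5. We put

$$
w=b-\bar y,\quad h=-\bar\varphi/N-\alpha,\quad \mu=\bar\mu/N,\quad a=\alpha+\Delta b,\quad F=(\bar y-y_d)/N,
$$

and write $t^\pm=\max\{\pm t,0\}$. In any open set where $h<\beta-\alpha$, we have $\bar u=\alpha+h^+$ and

$$
\Delta w=a+h^+,\qquad \Delta h=\mu+F,\qquad w\ge0,\qquad\mu\ge0,\qquad w=0\ \text{ on }\operatorname{supp}\mu.\tag{2.2}
$$

The function $h$ is the sum of a subharmonic function and a $C^1$ function. We use its upper semicontinuous representative, which at each point is the limit of its mean values over small balls.

We need the following compactness theorem ([14], Theorems 3.2.12 and 3.2.13).

**(H)** Let $h_j$ be subharmonic in a connected open subset of $\mathbb R^n$, $n\le3$, and locally uniformly bounded above. Then either $h_j\to-\infty$ locally uniformly, or a subsequence converges in $L^2_{loc}$ to a subharmonic function $h$. Along this subsequence, $\limsup_j\sup_K(h_j-\phi)\le\sup_K(h-\phi)$ for every compact $K$ and continuous $\phi$.

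**Lemma 2.1.** *Let $\omega_j\to\omega$, and let $(\bar\varphi_j,\bar\mu_j)$ be any associated multipliers. Then $\bar u_j\to\bar u$ in $L^2(\Omega)$ and $\bar y_j\to\bar y$ uniformly. Along a subsequence, $\bar\varphi_j\to\bar\varphi$ in $L^2(\Omega)$ and $\bar\mu_j\overset{*}{\rightharpoonup}\bar\mu$, where $(\bar\varphi,\bar\mu)$ are multipliers for $\omega$. If the corresponding $h$ is smaller than a constant on a compact subset of $\Omega$, the same holds eventually for $h_j$ along this subsequence.*

*Proof.* The optimality conditions give

$$
0\le J_j'(\bar u_j)(\alpha_j-\bar u_j)+\int(y_{\alpha_j}-b_j)\,d\bar\mu_j,
$$

so the measures are bounded by (A1). The map $u\mapsto y_u$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$, and so is its adjoint. Hence a subsequence of $\bar\varphi_j$, and by (2.1) of $\bar u_j$, converges in $L^2(\Omega)$. The limit is feasible and satisfies the optimality system, which identifies $\bar u$. The last assertion follows from (H). □

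Sections 4 and 5 concern perturbations of data $\omega^*=(\alpha^*,b^*,y_d^*)$ whose solution $(y^*,u^*)$ has the following property.

**(A2)** Near some point $x^*\in\Omega$, the active set is a $C^\infty$ hypersurface $\Sigma^*\ni x^*$, and $y^*$ is of class $C^3$ up to $\Sigma^*$ on either side. Moreover, $u^*(x^*)=\alpha^*<u^*(x)$ for $x\ne x^*$ near $x^*$, the one-sided derivatives of $u^*$ at $x^*$ in the two normal directions are positive, and $\alpha^*+\Delta b^*(x^*)>0$.

Here $u^*$ is continuous near $x^*$, because it is piecewise $C^1$ and belongs to $W^{1,1}$. We write $x=(x',x_n)$ and choose coordinates in which $x^*=0$ and $e_n$ is normal to $\Sigma^*$ at $0$. Section 6 shows that (A2) can be realized with constant bounds in every domain.

## 3. Local analysis of the optimality system

In this section, $M\ge2$ and a unit vector $\mathbf e$ are fixed, and $(w,h,\mu)$ is any solution of (2.2) in a ball in which

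$$
a\ge1/M,\qquad\|a\|_{C^2}\le M,\qquad\|F\|_{L^p}\le M.\tag{3.1}
$$

All balls $B_r(z)$ below lie in that ball and have $r\le1/(2M^2)$. Constants $C$ depend only on $n,p,M$. We set $\gamma=(1-n/p)/3$.

### Profiles

A *profile* $\mathcal P=(z,\nu,\sigma,\theta,m_+,m_-,q)$ consists of a point $z$, a unit vector $\nu$, a number $\sigma$, a vector $\theta\perp\nu$, numbers $m_\pm>0$, and a homogeneous harmonic cubic polynomial $q$ vanishing on $\nu^\perp$. In orthonormal coordinates with origin $z$ and last axis $\nu$, we define

$$
H=\sigma+\theta\cdot x'+m_\pm|x_n|,\qquad W=q+\mathcal I[a_z+H^+],\qquad \mathcal I[\phi](x)=\int_0^{x_n}(x_n-t)\phi(x',t)\,dt.
$$

The sign in $m_\pm$ is that of $x_n$, and $a_z$ is the first order Taylor polynomial of $a$ at $z$. The profile is *admissible* if

$$
1/M\le m_\pm\le M,\qquad|\theta|\le1,\qquad|q|:=\max_{|x|=1}|q(x)|\le M,\qquad\nu\cdot\mathbf e\ge1/2.
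$$

Given a radius $r$, we *normalize* by passing to these coordinates, dilating $B_r(z)$ to $B_1$, and multiplying $w,W$ by $r^{-3}$, $h,H,a$ by $r^{-1}$, $F$ by $r$, and $\mu$ by $r^{1-n}$. This preserves (2.2), replaces $\sigma$ by $c=\sigma/r$, and leaves $\theta,m_\pm,q$ unchanged. After normalization,

$$
a(0)\ge\frac1{Mr},\qquad|\nabla a|\le M,\qquad|D^2a|\le Mr,\qquad\|F\|_{L^p(B_1)}\le Mr^{3\gamma}.
$$

In normalized variables we write $\Pi=\{x_n=0\}$, $\ell=c+\theta\cdot x'$, and

$$
d=w-W,\qquad v=h-H,\qquad f=h^+-H^+,\qquad e=e(\mathcal P,r)=\|d\|_{L^2(B_1)}+\|f\|_{L^2(B_1)}.
$$

We also set $\vartheta=\vartheta^{I}+\vartheta^{II}$, where

$$
\vartheta^{I}=|\theta|^2\,1_{\{|c|\le|\theta|^{3/2}\}},\qquad \vartheta^{II}=|\theta|^2\,1_{\{|c|>|\theta|^{3/2},\ c<|\theta|\}}.
$$

If $\ell$ is negative somewhere in $B_1$, then $\vartheta=|\theta|^2$.

Let $\mathcal P$ be admissible. The function $\mathcal I[H^+]$ equals $\ell x_n^2/2+m_\pm|x_n|^3/6$ where $\ell\ge0$, and $(H^+)^3/(6m_\pm^2)$ where $\ell<0$. It is therefore of class $C^{1,1}$, and in $B_1$

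$$
\Delta d=f-R+O(r),\qquad\Delta v=\mu-(m_++m_-)\mathcal H^{n-1}|_\Pi+F,\tag{3.2}
$$

with

$$
R=\vartheta\,m_\pm^{-2}H^+1_{\{\ell<0\}},\qquad 0\le R\le M\vartheta|x_n|.
$$

Interior estimates, together with $a_z\ge a(0)/2$ and $|q(x)|\le C|x_n|$, give

$$
\|d\|_{H^2(B_{7/8})}+\|d\|_{L^\infty(B_{7/8})}\le C(e+\vartheta+r),\qquad W\ge\frac{x_n^2}{8Mr}-Cr.\tag{3.3}
$$

Consequently, if $e\le1$,

$$
x\in B_{7/8},\quad w(x)\le w(0)\quad\Longrightarrow\quad|x_n|\le C\sqrt r.\tag{3.4}
$$

In particular, this bound holds on $\operatorname{supp}\mu\cap B_{7/8}$.

The first lemma adapts the $C^{1,1}$ estimate of Frehse [11] and Caffarelli and Friedman [4].

**Lemma 3.1.** *If $\mathcal P$ is admissible, $\sigma=0$ and $e(\mathcal P,r)\le1$, then $w-\frac12a(0)x_n^2$ is bounded by $C$ in $C^{1,1}(B_{1/2})$, in normalized variables.*

*Proof.* Let $h_F$ be the potential with $\Delta h_F=|F|1_{B_1}$; it is bounded in $C^1(B_1)$. The function $h^++h_F=\max\{h+h_F,h_F\}$ is subharmonic, bounded below and bounded in $L^2$. It is thus bounded in $B_{7/8}$. The restriction $\mu_1$ of its Riesz measure to $B_{3/4}$ therefore has bounded mass, and its potential is bounded in $B_{5/8}$.

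The fundamental solution $\Phi$ of $\Delta^2$ satisfies $|D^2\Phi|\le C(1+|\Delta\Phi|)$ in $B_2$. Hence $\Phi*\mu_1$ is bounded in $C^{1,1}(B_{5/8})$. The remainder $w-\frac12a(0)x_n^2-\Phi*\mu_1$ is bounded in $L^2$, and its Laplacian is bounded in $C^1(B_{5/8})$. Schauder estimates complete the proof. □

The next lemma recovers $h$ from its positive part.

**Lemma 3.2.** *For every $\eta\in(0,1)$ there is $\varepsilon(\eta)\in(0,1)$, depending also on $n,p,M$, with the following property. Let $\mathcal P$ be admissible and $e(\mathcal P,r)\le1$. In normalized variables, let $\bar x\in\Pi\cap B_{1/8}$ and $0<t\le1/8$ satisfy*

$$
\ell(\bar x)\ge-\frac t{2M},\qquad\|f\|_{L^2(B_{4t}(\bar x))}\le\varepsilon(\eta)\,t^{1+n/2},\qquad r^\gamma\le\varepsilon(\eta)\,t.
$$

*Then $\|v\|_{L^2(B_{3t}(\bar x))}\le\eta t^{1+n/2}$ and $v\le\eta t$ in $B_{3t}(\bar x)$. Moreover, $|v|/t+|\nabla v|\le\eta$ in $B_{3t}(\bar x)\cap\{|x_n|\ge\eta t\}$.*

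*Proof.* Take counterexamples with $\varepsilon\to0$. Dilate $B_{4t}(\bar x)$ to $B_4$ and divide $h,H$ by $t$, obtaining $h_j,H_j$. The terms $F_j$ tend to zero in $L^p$, so their potentials tend to zero in $C^1$. By (3.4), the supports of the measures approach $\Pi$.

Put $c_j=H_j(0)\ge-1/(2M)$. We may assume that $H_j-c_j\to H_\infty$ uniformly. Since $h_j\le H_j^++|f_j|$, the functions $(h_j-c_j)^+$ are bounded in $L^2$, and so $h_j-c_j$ is locally bounded above. In fixed balls around $\pm e_n$ we have $H_j\ge1/(4M)$, and therefore $h_j-H_j\to0$ in measure there.

By (H), a subsequence of $h_j-c_j$ converges in $L^2_{loc}$ to a subharmonic function. This limit is harmonic in both half balls and equals $H_\infty$ near $\pm e_n$, so it is $H_\infty$. The first two conclusions now follow from (H), and the third from interior estimates. This is a contradiction. □

From now on we fix

$$
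\eta_1=\frac1{8M(M+1)},\qquad\varepsilon_1=\varepsilon(\eta_1),\qquad E=E(\mathcal P,r)=e+\vartheta+\varepsilon_1(c^-)^{5/2}+r^\gamma.
$$

### Improvement of flatness

**Lemma 3.3.** *There is $C_0=C_0(n,p,M)\ge1$, and for every $\lambda\in(0,1/100)$ there are $C_\lambda,E_\lambda>0$, such that the following holds. If $\mathcal P$ is admissible and $E(\mathcal P,r)\le E_\lambda$, then there is a profile $\tilde{\mathcal P}$ with $\tilde z\in z+\mathbb R\mathbf e$ and*

$$
\frac{|\tilde z-z|+|\tilde\sigma-\sigma|}r+|\tilde\nu-\nu|+|\tilde m_\pm-m_\pm|+\big||\tilde q|-|q|\big|\le C_0E,\tag{3.5}
$$

$$
|\tilde\theta|\le|\theta|+C_0E-\frac{|\log\lambda|}{2M}\vartheta^I,\tag{3.6}
$$

$$
e(\tilde{\mathcal P},\lambda r)\le C_0\lambda E+C_0\vartheta^I+C_\lambda\vartheta^{II}.\tag{3.7}
$$

It is essential that $C_0$ does not depend on $\lambda$. This will allow the negative term in (3.6) to absorb the errors.

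*Proof.* Fix $\lambda$ and take any sequence of solutions, admissible profiles and radii with $E\to0$. It suffices to construct $\tilde{\mathcal P}$ along a subsequence. We omit the index and use normalized variables. Note that $r\le r^{3\gamma}\le E^3$.

*Step 1: The function $v$ near $\Pi$.* Put

$$
s=4M(E/\varepsilon_1)^{2/5},\qquad T=B_{1/8}\cap\{|x_n|\le2s\}.
$$

Then $\ell\ge-c^--\sqrt\vartheta\ge-s/(2M)$ in $B_1$. Since $1+n/2\le5/2$, Lemma 3.2 applies with $\eta=\eta_1$ for every $\bar x\in\Pi\cap B_{1/8}$ and every $t\in[s,1/8]$. For $x\in B_{1/8}$ with $|x_n|\ge s$, the choice $\bar x=(x',0)$, $t=|x_n|$ gives $H(x)\ge t/(2M)$ and $h(x)>0$. Hence

$$
v=f\quad\text{in }B_{1/8}\cap\{|x_n|\ge s\}.\tag{3.8}
$$

Cover $T$ by $O(s^{1-n})$ balls $B_{3s}(\bar x_i)$, $\bar x_i\in\Pi\cap B_{1/8}$, such that the balls $B_{4s}(\bar x_i)$ have bounded overlap. On each of them, $\int v^2\le s^{n+2}$. Given $\eta$, Lemma 3.2 improves this to $\eta^2s^{n+2}$, except on at most $C\varepsilon(\eta)^{-2}E^2s^{-n-2}$ balls. Thus, for small $E$,

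$$
\|v\|^2_{L^2(T)}\le C\eta^2s^3+C\varepsilon(\eta)^{-2}E^2.
$$

As $s^5=CE^2$ and $\eta$ is arbitrary,

$$
s\|v\|_{L^2(T)}=o(E).\tag{3.9}
$$

In particular, $v\to0$ in $L^2(B_{1/8})$, and (3.2) gives $\mu(B_{1/10})\le C$.

*Step 2: In $B=B_{1/12}$ we have*

$$
\|v-f\|_{H^{-1}(B)}=o(E).\tag{3.10}
$$

Let $\psi\in H_0^1(B)$ have norm one, and let $\psi_s$ be its mollification at scale $s$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(t)=t^2/2$ for $|t|\le1$, and put $\phi=s^2\chi(x_n/s)\psi_s$. Then

$$
\Delta\phi=\chi''(x_n/s)\psi+\varrho,\qquad\operatorname{supp}\varrho\subset T,\qquad\|\varrho\|_{L^2}\le Cs.
$$

Since $\phi=0$ on $\Pi$, (3.8) and (3.2) yield

$$
\int(v-f)\psi=\int(v-f)\chi''\psi=\int\phi\,d\mu+\int\phi F-\int v\varrho-\int f\chi''\psi.
$$

We have $\|\psi_s\|_{L^\infty}\le Cs^{-1/2}$. By (3.4), the first term on the right is therefore $O(rs^{-1/2})=o(E)$. The second is $O(E^3)$, and the third is $o(E)$ by (3.9). The last is $O(Es^{1/2})$, because $\|\psi\|_{L^2(T)}\le Cs^{1/2}$. This proves (3.10).

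*Step 3: Passage to the limit.* Along a subsequence, $m_\pm$ converge, $\vartheta/E\to\tau\in[0,1]$, and

$$
d/E\rightharpoonup d_\infty\ \text{in }H^2(B),\qquad f/E\rightharpoonup f_\infty\ \text{in }L^2(B),\qquad R/E\to\tau R_0\ \text{in }L^2(B).
$$

Here $R_0=1_G|x_n|/m_\pm$, where $1_G$ is the a.e. limit of $1_{\{\ell<0\}}$ and $m_\pm$ denote the limit values. The norms of $d_\infty$ and $f_\infty$ are at most $C$.

Let $0\le\zeta\in C_c^\infty(B)$. We test the second equation in (3.2) with $\zeta d$. On $\Pi$ we have $d=w\ge0$, while $d=-W\le Cr$ on $\operatorname{supp}\mu$. Hence

$$
\int\zeta v(f-R)+\int v\,(2\nabla\zeta\cdot\nabla d+d\Delta\zeta)+(m_++m_-)\int_\Pi\zeta d\le o(E^2).
$$

We have $vf\ge f^2$. Since $|v-f|\le|v|$ and $R\le CEs$ in $T$, (3.8) and (3.9) give $\int\zeta(v-f)R=o(E^2)$. Using (3.10) and (3.3) in the second integral, we obtain

$$
\int\zeta f^2+(m_++m_-)\int_\Pi\zeta d\le\int\zeta fR-\int f\,(2\nabla\zeta\cdot\nabla d+d\Delta\zeta)+o(E^2).\tag{3.11}
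$$

Thus $0\le\int_\Pi\zeta d=O(E^2)$, which shows that $d_\infty=0$ on $\Pi$.

If $\phi\in C_c^\infty(B)$ vanishes on $\Pi$, then (3.10), (3.2) and (3.4) give $\int f\Delta\phi=O(\sqrt r)+o(E)=o(E)$. We have proved

$$
\Delta d_\infty=f_\infty-\tau R_0,\qquad d_\infty|_\Pi=0,\qquad\int f_\infty\Delta\phi=0\ \text{ whenever }\phi|_\Pi=0.\tag{3.12}
$$

The last identity extends to compactly supported $\phi\in H^2(B)$ vanishing on $\Pi$. Indeed, the part of $\phi$ that is odd in $x_n$ can be mollified, and the even part belongs to $H^2_0$ of each half ball.

Taking $\phi=\zeta d_\infty$, we see that the right-hand side of (3.11), divided by $E^2$, tends to $\int\zeta f_\infty^2$. Therefore $f/E\to f_\infty$ strongly in $L^2_{loc}(B)$.

*Step 4: The limit problem.* We first construct a solution $(Z,X)$ of (3.12) with $\tau=1$. Passing to a subsequence, we are in one of two cases.

*Case I: $\vartheta^I>0$ throughout.* Choose the coordinates so that $\theta=-|\theta|e_1$. Since $|c|/|\theta|\le|\theta|^{1/2}\to0$, we have $G=\{x_1>0\}$. For $\mathsf z=x_1+it$, $t\ge0$, let

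$$
V(x_1,t)=\frac12\operatorname{Re}\mathsf z^2-\frac1{2\pi}\operatorname{Im}(\mathsf z^2\log\mathsf z),\qquad0\le\arg\mathsf z\le\pi.
$$

This function is harmonic for $t>0$, and $V(x_1,0)=(x_1^+)^2/2$. With $\kappa=\frac12(1/m_++1/m_-)$, define

$$
Z=\kappa|x_n|V(x_1,|x_n|)-\frac{(x_1^+)^2|x_n|}{2m_\pm},\qquad X=2\kappa\,\partial_tV(x_1,|x_n|).
$$

The function $Z$ vanishes on $\Pi$, and both one-sided limits of $\partial_nZ$ equal $\frac14(1/m_--1/m_+)(x_1^+)^2$. Hence $Z\in H^2(B)$ and $\Delta Z=X-R_0$. Since $X\in H^1(B)$ is harmonic off $\Pi$, it satisfies the last condition in (3.12).

Put $L=(2\kappa/\pi)|\log\lambda|\ge|\log\lambda|/(2M)$. The identity $\lambda^{-2}V(\lambda x_1,\lambda t)=V(x_1,t)+\pi^{-1}|\log\lambda|\,x_1t$ gives

$$
Z=\mathcal I[Lx_1]+\lambda^3Z(\cdot/\lambda),\qquad X=Lx_1+\lambda X(\cdot/\lambda).\tag{3.13}
$$

*Case II: $\vartheta^I=0$ throughout.* Let $Z$ minimize $\|\Delta Z+R_0\|_{L^2(B)}$ among the functions of $H_0^2(B)$ that vanish on $\Pi$. Put $X=\Delta Z+R_0$ and $L=0$.

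In both cases, $(d_0,f_0)=(d_\infty,f_\infty)-\tau(Z,X)$ solves (3.12) with $\tau=0$, and $\|d_0\|_{H^2(B)}\le C$. The odd part of $d_0$ is biharmonic in $B$. The even part is biharmonic in the upper half ball with zero Dirichlet data on $\Pi$, so it is smooth up to $\Pi$, with the usual local estimates (see [13], Chapter 2). Taylor expansion of the two parts yields, in $B_{1/24}$,

$$
d_0=x_n\,l(x')+\dot q+\mathcal I[\dot H]+O(|x|^4),\qquad f_0=\dot H+O(|x|^2).\tag{3.14}
$$

Here $l$ is affine, $\dot q$ is a homogeneous harmonic cubic vanishing on $\Pi$, and $\dot H=\dot c+\dot\theta\cdot x'+\dot m_\pm|x_n|$. All coefficients and implied constants are bounded by $C$.

*Step 5: The new profile.* Let

$$
H^\sharp=H+E\dot H+\vartheta^ILx_1,\qquad q^\sharp=q+E\dot q,
$$

and let $W^\sharp$ be the corresponding function. In Case I, the tangential gradient of $H^\sharp$ is $-(|\theta|-L|\theta|^2)e_1+E\dot\theta$. In Case II, it is $\theta+E\dot\theta$. This gives (3.6).

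At every point off $\Pi$, both $H$ and $H^\sharp$ are eventually positive. Hence $((H^\sharp)^+-H^+)/E\to\dot H+\tau Lx_1$ boundedly and almost everywhere. By Step 3 and (3.14), the following limits hold in $L^2(B_{2\lambda})$:

$$
\begin{aligned}
\frac{w-W^\sharp}E-x_nl&\to\tau\,(Z-\mathcal I[Lx_1])+O(|x|^4),\\
\frac{h^+-(H^\sharp)^+}E&\to\tau\,(X-Lx_1)+O(|x|^2).
\end{aligned}\tag{3.15}
$$

Multiply the norms of the two right-hand sides by $\lambda^{-3-n/2}$ and $\lambda^{-1-n/2}$, respectively. Their sum is at most $C\lambda+C\tau$ in Case I, by (3.13). It is at most $C\lambda+C_\lambda\tau$ in Case II.

It remains to absorb the term $x_nl$. Put $\Lambda=a(0)+H^\sharp(0)^+\ge1/(Mr)$. Choose a rigid motion $\mathcal R$ which maps $\Pi$ onto $\{x_n+El(x')/\Lambda=0\}$, maps $0$ into $\mathbb R\mathbf e$, and differs from the identity by $O(E/\Lambda)$ in $B_1$. Let $\tilde{\mathcal P}$ be the profile obtained by transporting $H^\sharp$ and $q^\sharp$ with $\mathcal R$.

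The functions $H^\sharp$, $W^\sharp-\Lambda x_n^2/2$, $a$ and $\nabla a$ have bounded Lipschitz constants, and

$$
\frac\Lambda2(\mathcal R^{-1}x)_n^2=\frac\Lambda2x_n^2+Ex_nl+O(E^2/\Lambda).
$$

Therefore $\tilde H=H^\sharp+O(rE)$ and $\tilde W=W^\sharp+Ex_nl+O(rE)$. Since $B_\lambda(\mathcal R0)\subset B_{2\lambda}$ and $\tau E=\vartheta+o(E)$, (3.15) proves (3.7). Estimate (3.5) holds by construction. □

### Iteration

**Proposition 3.4.** *There is $\delta=\delta(n,p,M)>0$ with the following property. Let $\mathcal P_0$ be a profile with $\sigma_0\ge0$, $2/M\le m_{\pm,0}\le M/2$, $|q_0|\le M/2$, $\nu_0\cdot\mathbf e\ge3/4$ and*

$$
e(\mathcal P_0,r_0)+|\theta_0|+r_0^\gamma\le\delta^3.
$$

*Assume that $w$ is strictly convex on the diameter of $B_{r_0}(z_0)$ parallel to $\mathbf e$, with minimum point $x_0$. Let $I$ be the part of this diameter in $B_{r_0/8}(z_0)$. Then one of the following holds:*

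*(a) $h(x_0)<0$.*

*(b) $h(x_0)\ge0$, $h>0$ on $I\setminus\{x_0\}$, $w(x_0)=0$, and*

$$
r^{1-n}\mu(x_0+r\,\cdot\,)\overset{*}{\rightharpoonup}m\,\mathcal H^{n-1}|_{\nu^\perp}\quad\text{locally in }\mathbb R^n\text{ as }r\to0\tag{3.16}
$$

*for some $m>0$ and some unit vector $\nu$ with $\nu\cdot\mathbf e\ge1/2$.*

*If $\sigma_0\ge r_0$, then (b) holds. In both cases, $|\nabla h|\le M+2$ at every point of $I\setminus\{x_0\}$ where $h\ge0$.*

*Proof.* Fix $\lambda<1/100$ with $C_0\lambda\le1/4$ and $|\log\lambda|\ge8MC_0(C_0+1)$. The number $\delta$ is chosen small afterwards. Put $r_j=\lambda^jr_0$. We apply Lemma 3.3 repeatedly, and stop at the first index $J$ with $c_J<-\delta$, if there is one.

*Step 1: The errors are summable.* We claim that, for $j<J$, the profile $\mathcal P_j$ is admissible and

$$
E_j\le2\varepsilon_1\delta^{5/2},\qquad\mathsf E_j:=\sum_{i\le j}E_i\le\delta^{3/2}.\tag{3.17}
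$$

This is true for $j=0$. Assume it up to $j$. Then $\mathcal P_{j+1}$ exists. By (3.5) and (3.6), it is admissible and $|\theta_i|\le C\delta^{3/2}\le\delta$ for $i\le j+1$.

By (3.5), $|c_{i+1}|\ge2|c_i|-2C_0E_i$, so that

$$
\min\{|c_{i+1}|,2\delta\}\ge\min\{|c_i|,2\delta\}+|c_i|1_{\{|c_i|\le\delta\}}-2C_0E_i.
$$

Summation gives $\sum_{i\le j}|c_i|1_{\{|c_i|\le\delta\}}\le3\delta$. If $\vartheta_i^{II}\neq0$, then $|c_i|\le\delta$ and $\vartheta_i^{II}\le|\theta_i|^{1/2}|c_i|$. It follows that

$$
\sum_{i\le j}\big(\vartheta_i^{II}+(c_i^-)^{5/2}+r_i^\gamma\big)\le C\delta^{7/4}.
$$

Put $\Theta=\sum_{i\le j}\vartheta_i^I$. Summing (3.7) and (3.6), we find

$$
\mathsf E_j\le\tfrac14\mathsf E_j+(C_0+1)\Theta+C\delta^{7/4},\qquad\frac{|\log\lambda|}{2M}\,\Theta\le\delta^3+C_0\mathsf E_j.
$$

By the choice of $\lambda$, the second inequality gives $(C_0+1)\Theta\le\delta^3+\mathsf E_j/4$. Hence $\mathsf E_j\le C\delta^{7/4}$.

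Finally, (3.7) yields

$$
e_{j+1}\le\tfrac12\varepsilon_1\delta^{5/2}+C\delta^3.\tag{3.18}
$$

If $c_{j+1}\ge-\delta$, then $E_{j+1}\le\frac32\varepsilon_1\delta^{5/2}+C\delta^3$. This proves (3.17) for $j+1$.

*Step 2: Estimates on $I$.* If $J$ is finite, (3.18) also bounds $e_J$, and $c_J\ge-2\delta/\lambda$. Thus, at every index $j\le J$, Lemma 3.2 applies with $\eta=\eta_1$, $\bar x=0$ and

$$
t_j:=2M\max\{\delta,c_j^-\}\le t\le1/8.
$$

A normalized point of the line $\mathbb R\mathbf e$ with $|x_n|=t$ satisfies $|x|\le2t$. Therefore $H(x)\ge t/(2M)-2\delta t>\eta_1t$. Consequently, $h>0$ and $|\nabla h|\le M+2$ at all points of $I$ with $2t_jr_j\le|x-z_j|\le r_j/8$. For small $\delta$ and $j<J$, we have $2t_j+C_0E_j<\lambda/8$, so consecutive ranges leave no gap.

*Step 3: The iteration stops.* Use Lemma 3.2 at index $J$ with $t=t_J=2M|c_J|$. For $|x|\le2\eta_1t$,

$$
h(x)\le-\frac t{2M}+2(M+1)\eta_1t+\eta_1t<0.
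$$

The remaining points of the line with $|x|<2t$ have $|x_n|\ge\eta_1t$, so the gradient bound holds there.

By convexity, $w\le w(z_J)$ on the segment from $z_J$ to $x_0$. By (3.4), its normalized length is at most $C\sqrt{r_J}\le C\delta^3<2\eta_1t$. Hence (a) holds. If $c_0\ge1$, then (3.5) keeps $c_j\ge1$, and the iteration cannot stop.

*Step 4: The iteration does not stop.* Then $\sum_jE_j<\infty$. The quantities $z_j,\nu_j,m_{\pm,j}$ converge, and $|z_j-z_\infty|=o(r_j)$. Lemma 3.2, with $t=1/8$ and arbitrary $\eta$, shows that $v_j\to0$ in $L^2(B_{3/8})$.

By (3.2), the normalized measures converge in $B_{3/8}$ to $m\mathcal H^{n-1}|_\Pi$, with $m=\lim(m_{+,j}+m_{-,j})$. Since this limit is homogeneous and $r_{j+1}/r_j$ is fixed, (3.16) follows at $z_\infty$. Thus $z_\infty\in\operatorname{supp}\mu$, so $w(z_\infty)=0$ and $z_\infty=x_0$.

The mean value of $h$ over $B_{r_j/4}(x_0)$ is $\sigma_j+O(r_j)\ge-Cr_j$, whence $h(x_0)\ge0$. Together with Step 2, this proves (b). □

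## 4. Structure of the optimal control and of the multiplier

We return to (P). Balls in $\mathbb R^{n-1}$ are denoted by $B'_\rho$.

**Theorem 4.1.** *Assume (A1) and (A2). There are a cylinder $\mathcal C=B'_\rho\times(-\rho,\rho)$ and an open neighborhood $\mathcal V$ of $\omega^*$ such that, for every $\omega\in\mathcal V$:*

*(i) The restrictions of $\bar\varphi$ and $\bar\mu$ to $\mathcal C$ are unique. In $\mathcal C$, $\bar u=\alpha+h^+<\beta$, and $\bar u$ is Lipschitz with a constant independent of $\omega$.*

*(ii) On each vertical segment of $\mathcal C$, the gap $w=b-\bar y$ has a unique minimum point $(x',\xi(x'))$, and $\xi$ is Lipschitz. The set*

$$
S=\{x'\in B'_\rho:\ h(x',\xi(x'))<0\}
$$

*is open and contained in $B'_{\rho/2}$.*

*(iii) If $x'\in B'_\rho\setminus S$, then $x_0=(x',\xi(x'))$ is active, (3.16) holds at $x_0$ with $\mathbf e=e_n$, and $h>0$ on the rest of the vertical segment.*

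*Moreover, $\mathcal O=\{\omega\in\mathcal V:S\ne\emptyset\}$ is open, and there is $\psi\in C_c^\infty(\Omega)$ such that $(\alpha^*,b^*,y_d^*+t\psi)\in\mathcal O$ for all small $t>0$.*

We call the graph $\Sigma$ of $\xi$ the *ridge*. It contains $K_0\cap\mathcal C$. Its part over $S$ is the part on which $\bar\varphi+N\alpha>0$, that is, on which the lower control bound is strongly active.

*Proof. Step 1: The upper control bound.* Near $0$, every multiplier for $\omega^*$ satisfies $h\le u^*-\alpha^*<(\beta-\alpha^*)/2$. By Lemma 2.1, there is a ball around $0$ in which $h<\beta-\alpha$ for all data close to $\omega^*$ and all their multipliers. After shrinking this ball, (2.2) and (3.1) hold there with a common $M$.

*Step 2: Initial profiles.* The function $w^*=b^*-y^*$ and its gradient vanish on $\Sigma^*$. Both one-sided Hessians on $\Sigma^*$ are therefore equal to $\Delta w^*\,\nu\otimes\nu$, where $\nu$ is the normal.

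For $z\in\Sigma^*$ near $0$, use coordinates adapted to $(z,\nu(z))$. Let

$$
H=\sigma_z+\theta_z\cdot x'+m_\pm(z)|x_n|
$$

be formed by the one-sided first order Taylor polynomials of $u^*-\alpha^*$. The one-sided third order Taylor polynomials of $w^*$ vanish on $\{x_n=0\}$. They differ by a multiple of $x_n^3$, because the Hessians agree along $\Sigma^*$. After subtraction of $\mathcal I[a_z+H]$, they become homogeneous harmonic cubics that differ by a multiple of $x_n^3$. They are thus the same polynomial $q_z$.

This defines a profile $\mathcal P_z$ with $\sigma_z\ge0$. Since $u^*\ge\alpha^*$, we have $H^-=o(r)$ in $B_r(z)$. Hence, for the data $\omega^*$, $e(\mathcal P_z,r)\to0$ as $r\to0$, uniformly in $z$. By (A2), $\theta_z\to0$, $\nu(z)\to e_n$ and $m_\pm(z)\to m_\pm(0)>0$ as $z\to0$.

Enlarge $M$ so that $m_\pm(z)$ and $q_z$ obey the bounds of Proposition 3.4 near $0$, and take $\delta$ from that proposition. Choose $r_0$ small and put $\rho=r_0/20$. Then, for $\omega^*$, we have $e(\mathcal P_z,4r_0)<1$ at $z=0$, and

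$$
e(\mathcal P_z,r)+|\theta_z|+r^\gamma\le\delta^3/2\qquad\forall z\in\Sigma^*\cap\bar{\mathcal C},\quad 0<r\le r_0.
$$

By (A2), there is $r_1\in(0,r_0]$ with $\sigma_z\ge r_1$ whenever $\rho/2\le|z'|\le\rho$. By Lemma 2.1, these estimates persist in a neighborhood $\mathcal V$ of $\omega^*$, with $\delta^3$ in place of $\delta^3/2$, for the two radii $r_0$ and $r_1$.

*Step 3: Proof of (i)–(iii).* Lemma 3.1 gives, in $B_{2r_0}$,

$$
|\partial_nw-a(0)x_n|\le Cr_0^2,\qquad|D^2w-a(0)e_n\otimes e_n|\le Cr_0.
$$

As $r_0$ is small, $w$ is uniformly convex in $x_n$, and $\partial_nw=0$ defines a Lipschitz function $\xi$ with $|\xi|\le Cr_0^2<\rho/2$. By Lemma 2.1, $\xi$ depends continuously on $\omega$ in the maximum norm. We may thus assume $|\xi-\xi^*|<r_1$, where $\xi^*$ describes $\Sigma^*$.

The set $S$ is open because $h$ is upper semicontinuous. Proposition 3.4 with radius $r_1$ shows that $S\subset B'_{\rho/2}$. With radius $r_0$, it gives (iii) and the bound $|\nabla h^+|\le M+2$ a.e. in $\mathcal C$. Since $h^+\in W^{1,1}(\mathcal C)$, the control is Lipschitz.

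For uniqueness we use unique continuation, as in [8], Theorem 5.3. Two adjoint states give the same $h^+$, and their difference is harmonic in the two components of $\mathcal C\setminus\Sigma$. By (ii) and (iii), $h>0$ in an open subset of each component. So the difference vanishes a.e. in $\mathcal C$.

*Step 4: The set $\mathcal O$.* Uniqueness, Lemma 2.1 and the continuity of $\xi$ imply the following stability property:

$$
\begin{gathered}\text{if }Q\subset S\text{ is compact, then for all data close to }\omega\text{ we have }Q\subset S,\\ \text{and }h<0\text{ in a fixed neighborhood of the ridge over }Q.\end{gathered}\tag{4.1}
$$

In particular, $\mathcal O$ is open.

Take $\zeta\in C_c^\infty(\mathcal C)$ with $\zeta(0)=1$, and put

$$
\phi=\zeta\,(x_n-\xi^*(x'))^2,\qquad\psi=\phi+N\Delta^2\phi.
$$

Consider the data $(\alpha^*,b^*,y_d^*+t\psi)$ and the relaxed problem in which the control bounds are dropped in $\mathcal C$. For small $t$, uniform convexity gives $y^*+t\phi\le b^*$, with equality on the active set of $y^*$. If $(\bar\varphi^*,\bar\mu^*)$ are multipliers for $\omega^*$, then

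$$
(y^*+t\phi,\ u^*-t\Delta\phi,\ \bar\varphi^*+tN\Delta\phi,\ \bar\mu^*)
$$

satisfies the optimality system of the relaxed problem. Its unique solution is therefore $u^*-t\Delta\phi$, which is continuous near $0$ and equals $\alpha^*-2t$ there.

Suppose that $S=\emptyset$ for (P) with these data. Then (i) and (iii) give $\bar\varphi+N\bar u=0$ a.e. in $\mathcal C$. Hence $\bar u$ also solves the relaxed problem, which contradicts $\bar u\ge\alpha^*$. □

## 5. On the atoms of the Lagrange multiplier

We say that $\omega\in\mathcal O$ *chatters* if there is a connected component $U$ of $S$ with the following two properties:

- every active point of $\mathcal C$ over $U$ is an isolated point of $K_0$;
- the atoms of $\bar\mu$ among these points accumulate at every point of the ridge over $\partial U$.

Since $\partial U\ne\emptyset$, the multiplier then has infinitely many atoms, and $K_0$ has infinitely many components.

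Let $Y$ denote either $L^p(\Omega)$ or the Fréchet space $C^\infty(\bar\Omega)$. A subset of an open set is *residual* if it contains a countable intersection of open dense subsets.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\mathcal C$ and $\mathcal O$ be as in Theorem 4.1.*

*(i) Fix $\alpha$ and a function $b$ that is real analytic in $\mathcal C$. Then $(\alpha,b,y_d)$ chatters for all $y_d$ in a residual subset of $\{y_d\in Y:(\alpha,b,y_d)\in\mathcal O\}$.*

*(ii) If $n=2$, the data that chatter form a relatively open and dense subset of $\{\omega\in\mathcal O: b\text{ is analytic in }\mathcal C\}$.*

*Proof.* In the open set $\mathcal C\cap\{h<0\}$, we have $\Delta w=\alpha+\Delta b$, so $w$ is analytic there. By the implicit function theorem, $\xi$ and

$$
g(x')=w(x',\xi(x'))\ge0
$$

are analytic in $S$. The active points in $\mathcal C$ correspond to the zeros of $g$.

*Step 1: If the zeros of $g$ in a component $U$ of $S$ are isolated, then $\omega$ chatters.* Let $x'\in\partial U$ lie on the boundary of a ball contained in $U$. Such points are dense in $\partial U$. As $x'\notin S$, (3.16) holds at $(x',\xi(x'))$.

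In $\mathcal C$, the measure $\bar\mu$ is carried by a Lipschitz graph. Hence the blow-ups at $x'$ of its projection to $\mathbb R^{n-1}$ converge to a positive multiple of Lebesgue measure. This projection therefore charges $U\cap B'_r(x')$ for every $r>0$. Over $U$, the measure is carried by isolated points, so its atoms accumulate at $(x',\xi(x'))$. The set of accumulation points is closed, which proves the claim.

*Step 2: Reduction to countably many classes.* Fix $\alpha$ and $b$. Suppose that $g$ has a non-isolated zero in $S$. We claim that, for some closed nondegenerate box $Q\subset S$ with rational vertices, one of the following holds:

(Z1) $g=0$ on $Q$.

(Z2) $n=3$ and, possibly after exchanging $x_1$ and $x_2$, there is $k\ge0$ with this property: $\partial_1^{k+1}g$ has no zero in $Q=I_1\times I_2$, and each segment $I_1\times\{x_2\}$, $x_2\in I_2$, contains a common zero of $g$ and $\partial_1^kg$.

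Indeed, if $g$ vanishes on no open subset of $S$, then $n=3$. By the Weierstrass preparation and Puiseux theorems, $g$ vanishes on an analytic arc, which we may take to be a graph over the $x_2$-axis. Let $k$ be the least integer such that $\partial_1^{k+1}g$ does not vanish identically on this arc. A small box around a point of the arc where this derivative is nonzero gives (Z2).

For fixed $Q$, $k$ and order of the variables, let $\mathcal Z$ be the set of $y_d\in Y$ for which $(\alpha,b,y_d)\in\mathcal O$, $Q\subset S$, and the condition in question holds. Let $Q\subset S$ for $y_d$, and mark by a tilde the quantities belonging to a nearby $\tilde y_d$. By (4.1), $\tilde w-w$ is harmonic in a fixed neighborhood of the ridge over $Q$. Interior estimates and the implicit function theorem give, for every $i$,

$$
\|\tilde\xi-\xi\|_{C^i(Q)}+\|\tilde g-g\|_{C^i(Q)}\le C_i\|\tilde u-\bar u\|_{L^2(\Omega)}.\tag{5.1}
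$$

Hence $\mathcal Z$ is a relatively closed subset of an open set. It is nowhere dense if it has no interior point.

*Step 3: $\mathcal Z$ has no interior point.* Suppose that $y_d$ is one. Conditions (Z1) and (Z2) each provide uncountably many active points over $Q$. Choose one of them, $x_0$, with $\bar\mu(\{x_0\})=0$.

Let $\phi\ge0$ be smooth and radial about $x_0$, with integral one. Take its support in a small closed ball $B$ inside the neighborhood given by (4.1). For small $t>0$, the desired state $\tilde y_d=y_d-t\phi$ belongs to $\mathcal Z$. Adding the variational inequalities of the two problems and using the mean value property, we get

$$
N\|\tilde u-\bar u\|^2_{L^2(\Omega)}\le t\int\phi\,(\tilde w-w)\,dx=t\,\tilde w(x_0).\tag{5.2}
$$

By (5.1), the perturbed problem has an active point $\tilde x_0$ with $|\tilde x_0-x_0|\le C\|\tilde u-\bar u\|_{L^2}$. In case (Z1), take the ridge point over $x_0'$. In case (Z2), take the one over the common zero of $\tilde g$ and $\partial_1^k\tilde g$ on the segment through $x_0'$.

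At $\tilde x_0$, both $\tilde w$ and $\nabla\tilde w$ vanish. Hence $\tilde w(x_0)\le C\|\tilde u-\bar u\|_{L^2}^2$, with $C$ independent of $t$. For small $t$, (5.2) now forces $\tilde u=\bar u$.

Let $\Psi$ be the radial solution of $\Delta\Psi=\phi-\delta_{x_0}$ that vanishes outside $B$. Since the two states coincide,

$$
\Delta\big(N(\tilde h-h)-t\Psi\big)=N(\tilde\mu-\mu)+t\delta_{x_0}.
$$

The function in brackets is harmonic in $\mathcal C\setminus\Sigma$. It vanishes where $h>0$, because $\tilde h^+=h^+$ and $h<0$ on $B$. As in the proof of Theorem 4.1, it vanishes a.e. in $\mathcal C$. Thus $N\tilde\mu(\{x_0\})=-t<0$, which is impossible.

Outside a countable union of nowhere dense sets, all zeros of $g$ in $S$ are therefore isolated. Step 1 gives (i).

*Step 4: Proof of (ii).* For $n=2$, analyticity and Step 1 show that $\omega$ chatters if and only if $g(x')>0$ for some $x'\in S$. This condition is open by (4.1), Lemma 2.1 and the continuity of $\xi$. Density follows from (i). □

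**Remark 5.2.** Let $n=2$, and let $\omega$ chatter. Number the atoms over $U$ as they approach an endpoint of $U$. Denote their masses by $\lambda_i$ and their horizontal distances from the endpoint by $t_i\downarrow0$. By (3.16), $t_{i+1}/t_i\to1$, and $t_i^{-1}\sum_{j\ge i}\lambda_j$ tends to a positive limit. The contact points thus accumulate more slowly than the geometric sequences in [12, 17]. The sequences $t_i=1/i$ and $\lambda_i=1/i^2$, which were prescribed in the counterexample of [8], obey the same two laws.

Allowing nonanalytic perturbations of the state bound does not restore generic regularity.

**Corollary 5.3.** *Assume (A1) and (A2), and fix $\alpha$. For a residual subset of the pairs $(b,y_d)\in C^\infty(\bar\Omega)\times C^\infty(\bar\Omega)$ with $(\alpha,b,y_d)\in\mathcal O$, the active set has infinitely many connected components.*

*Proof.* Let $\mathcal G_k$ be the set of pairs for which there are $k$ disjoint closed balls in $\mathcal C$, each of positive $\bar\mu$-measure and with boundary disjoint from $K_0$. By Lemma 2.1 and Theorem 4.1(i), $\mathcal G_k$ is open. It is dense by Theorem 5.1(i), since the polynomials $b$ are dense. On $\bigcap_k\mathcal G_k$, the active set has infinitely many components. □

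## 6. Constant bounds in an arbitrary domain

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, $N>0$ and $n<p<\infty$. Let $\alpha>0$ and $b>\max_{\bar\Omega}y_\alpha$ be constants. There is $\beta_0$ such that the following holds for every $\beta>\beta_0$.*

*(i) If $n=2$, there is a nonempty open set of $y_d\in L^p(\Omega)$ for which every Lagrange multiplier of (P) has infinitely many atoms at isolated points of the active set. This set contains polynomials. For each of its elements, the property persists under small changes of $\alpha$ and $b$.*

*(ii) If $n=3$, every multiplier has infinitely many such atoms for all $y_d$ in a residual subset of a nonempty open subset of $Y$, where $Y=L^p(\Omega)$ or $Y=C^\infty(\bar\Omega)$.*

*Proof.* By Theorems 4.1 and 5.1, and the density of polynomials in $L^p(\Omega)$, it suffices to find $y_d^*\in L^\infty(\Omega)$ for which (A2) holds.

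Assume $0\in\Omega$, and let $G$ be the Green function of $-\Delta$ with pole $0$. Put $4\epsilon=b-\max y_\alpha$. Choose $R\le1/2$ with $\bar B_{2R}\subset\Omega$ and $8\alpha R^2\le\epsilon$. Take $\tau>0$ with $\tau G\le\epsilon$ outside $B_R$, and set $y_2=y_\alpha+\tau G$. Then choose $R_1<R$ such that $y_2\ge b+\epsilon$ in $B_{R_1}$.

Let $\varrho\in C_c^\infty(B'_{R_1/2})$ satisfy $0\le\varrho\le1$, $\varrho(0)>0$ and $|\Delta\varrho|\le1$. Define

$$
w_0=\tfrac12x_n^2(1+|x'|^2)+\tfrac16\varrho(x')|x_n|^3,\qquad y_1=b-\alpha w_0.
$$

In $B_{2R}$ we have $b-\epsilon\le y_1\le b$ and

$$
\Delta w_0=1+|x'|^2+(n-1)x_n^2+\varrho|x_n|+\tfrac16(\Delta\varrho)|x_n|^3\ge1+\tfrac12|x|^2.\tag{6.1}
$$

Take a smooth convex function $\chi$ with $\chi(t)=|t|$ for $|t|\ge\epsilon$, so that $\chi(t)\ge|t|$ and $|\chi'|\le1$. In $B_{2R}\setminus\{0\}$, form the regularized minimum

$$
y^*=\tfrac12\big(y_1+y_2-\chi(y_1-y_2)\big).
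$$

It equals $y_1$ in $B_{R_1}\setminus\{0\}$ and $y_2$ outside $B_R$. We extend it accordingly to $\Omega$. Then $y^*\in H^1_0(\Omega)\cap C(\bar\Omega)$ and $y^*\le b$. In the transition region,

$$
-\Delta y^*=\frac{1-\chi'}2(-\Delta y_1)+\frac{1+\chi'}2(-\Delta y_2)+\frac{\chi''}2|\nabla(y_1-y_2)|^2\ge\alpha.
$$

Thus $u^*=-\Delta y^*$ is bounded, $u^*\ge\alpha$ in $\Omega$, and $u^*=\alpha$ outside $B_R$. Let $\beta_0=\max u^*$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_{2R}$, and put $\bar\varphi^*=-N\zeta u^*$. Since $\alpha>0$, we have $u^*=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi^*/N)$. By (6.1),

$$
-\Delta\bar\varphi^*=\bar\mu^*+F^*,\qquad\bar\mu^*=2N\alpha\varrho\,\mathcal H^{n-1}|_{\{x_n=0\}},\qquad F^*\in L^\infty(\Omega).
$$

The measure $\bar\mu^*$ is nonnegative and supported in $\{y^*=b\}$. With $y_d^*=y^*-F^*$, the system (2.1) is satisfied, so $u^*$ is optimal.

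Near $0$, the active set is $\{x_n=0\}$, the state is smooth up to it on either side, and $u^*=\alpha\Delta w_0$. By (6.1), $u^*$ has the strict local minimum $\alpha$ at $0$, and both normal derivatives there equal $\alpha\varrho(0)>0$. Finally, $\alpha+\Delta b=\alpha>0$. Hence (A2) holds. □

We do not know whether the residual set in (ii) can be replaced by an open one.

## References

[1] G. Aleksanyan, Regularity of the free boundary in the biharmonic obstacle problem. *Calc. Var. Partial Differential Equations* **58** (2019); arXiv:1603.06819.

[2] J. Andersson, H. Shahgholian and G.S. Weiss, Uniform regularity close to cross singularities in an unstable free boundary problem. *Comm. Math. Phys.* **296** (2010) 251–270.

[3] M. Bergounioux and K. Kunisch, On the structure of Lagrange multipliers for state-constrained optimal control problems. *Systems Control Lett.* **48** (2003) 169–176.

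[4] L.A. Caffarelli and A. Friedman, The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **6** (1979) 151–184.

[5] E. Casas, Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.* **24** (1986) 1309–1318.

[6] E. Casas, Necessary and sufficient optimality conditions for elliptic control problems with finitely many pointwise state constraints. *ESAIM: COCV* **14** (2008) 575–589.

[7] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM: COCV* **20** (2014) 803–822.

[8] E. Casas and F. Tröltzsch, Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. *ESAIM: COCV* **16** (2010) 581–600.

[9] C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768 (2025).

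[10] A. Figalli, X. Ros-Oton and J. Serra, Generic regularity of free boundaries for the obstacle problem. *Publ. Math. IHÉS* **132** (2020) 181–292.

[11] J. Frehse, On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* **9** (1973) 91–103.

[12] A.T. Fuller, Study of an optimum non-linear control system. *J. Electronics Control* **15** (1963) 63–71.

[13] F. Gazzola, H.-C. Grunau and G. Sweers, *Polyharmonic Boundary Value Problems*. Lecture Notes in Mathematics 1991, Springer, Berlin (2010).

[14] L. Hörmander, *Notions of Convexity*. Birkhäuser, Boston (1994).

[15] I.A.K. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, H.J. Sussmann Ed., Dekker, New York (1990) 313–350.

[16] R. Monneau, On the number of singularities for the obstacle problem in two dimensions. *J. Geom. Anal.* **13** (2003) 359–389.

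[17] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31** (1980) 85–99.

[18] D.G. Schaeffer, An example of generic regularity for a non-linear elliptic equation. *Arch. Rational Mech. Anal.* **57** (1974) 134–141.
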